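# Inference from Biased Gradients for Partially Observed Markov Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiable particle filters are often run with gradients that are known to be wrong: resampling terms are dropped or discounted, backpropagation is truncated, and discrete simulators are given artificial derivatives. We determine what these algorithms estimate. For a correctly specified stationary model, each such gradient is a martingale estimating function. When its sensitivity matrix is invertible, it yields a root-$N$ consistent and asymptotically normal estimate, whose log-likelihood falls short of the maximum by an amount with a weighted chi-square limit. For a differentiable simulator, this holds for all but finitely many discount factors, and a discount chosen independently of the series length makes the shortfall arbitrarily small. On the other hand, every discount below one admits a simulator for which gradient ascent is repelled from the truth. For finite-state simulators, a fixed finite difference of off-parameter weights is nearly efficient and retains the plug-and-play property. The general theory needs no Doeblin condition and no rate of filter stability.

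## 1 Introduction

A partially observed Markov process (POMP) model describes a random dynamic system seen through noisy measurements. In many applications the dynamics are available only as a simulator, and methods that need no transition density are called plug-and-play. Tan et al. (2024) introduced a plug-and-play gradient estimate, DMOP-$\alpha$, which applies automatic differentiation (AD) to a particle filter and discounts old weights by a factor $\alpha$. It interpolates between the estimate of Naesseth et al. (2018) at $\alpha=0$ and a consistent but noisy estimate at $\alpha=1$ (Poyiadjis et al., 2011).

Their best numerical results use $\alpha=0.97$, but their optimization theorem covers only $\alpha=1$. For $N$ observations, they bound the squared discounting bias by order $N^2(1-\alpha)^2$, and show that some data attain this order. The score fluctuates on the scale $\sqrt N$, so the bound suggests that $1-\alpha$ must be smaller than $N^{-1/2}$. They also note that their method does not apply to discontinuous simulators. Straight-through derivatives are in use for such simulators, with empirical support (Mottes et al., 2026; Vilar and Saiz, 2026).

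We study the parameter estimate that these gradients produce. Theorem 2 gives its limit law, its log-likelihood shortfall, and the condition under which gradient ascent finds it. The theorem permits any fixed $\alpha<1$ and an essentially arbitrary substitute for the simulator's derivative. Theorem 3 shows that $\alpha$ need not approach one as $N$ grows. Theorem 4 shows that no $\alpha<1$ is safe for every simulator. Theorem 5 treats discontinuous simulators.

The closest earlier result is due to Nemeth et al. (2016, Theorem 5.2). They show that a geometrically discounted score built from transition densities has mean zero at the true parameter. They argue from this for consistency at any discount, and examine efficiency by simulation. The mean-zero observation is theirs. It does not by itself give a limit law, and Theorem 4 shows that it does not ensure that gradient ascent converges. Related ideas include split-data likelihoods (Rydén, 1994), martingale estimating functions (Godambe, 1985), and the instability of approximate gradients in linear system identification (Ljung, 1977).

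The main difficulty is to linearize the estimating function. The standard arguments for hidden Markov models use geometric forgetting of the filter (Bickel et al., 1998; Douc et al., 2004), obtained from assumptions that exclude singular dynamics on unbounded spaces. We assume that the *simulator* forgets its past, and use only qualitative forgetting for the filter.

## 2 Problem Setup

Let $\Theta\subset\mathbb R^p$ be a small open ball centered at the true parameter $\theta_0$. The seeds $\omega_n$, $n\in\mathbb Z$, are independent and identically distributed, and the simulator is $X_n^\theta=F_\theta(X_{n-1}^\theta,\omega_n)$. We suppose that it runs in steady state, so $X_n^\theta=\Phi_\theta(\omega_n,\omega_{n-1},\dots)$. Given the seeds, the observations $Y_n$ are independent with densities $g_\theta(\cdot\mid X_n^\theta)$. Write $g_n^\theta=g_\theta(Y_n\mid X_n^\theta)$. Spaces are standard Borel and maps are jointly measurable.

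The law $P_\theta$ of $(\omega,Y)$ is invariant and ergodic under the shift $\tau$. For $I\subset\mathbb Z$, put $\mathcal Y_I=\sigma(Y_n:n\in I)$ and $\mathcal F_I=\sigma(\omega_n,Y_n:n\in I)$. The data are $Y_{1:N}$, with log-likelihood $\ell_N$, and $E_n^\theta=E_\theta[\,\cdot\mid\mathcal Y_{1:n}]$. We omit $\theta$ when it equals $\theta_0$, and $\|\cdot\|$ is the $L^2(P)$ norm. Fix $q>p$ with $q\ge2$.

**(B1) Positive Measurement Density.** We have $g_\theta>0$, and $g_0^\theta\to g_0^{\theta_0}$ in probability as $\theta\to\theta_0$.

**(B2) Simulator Forgetting.** Obtain $X_n'$ from $X_n$ by replacing $\omega_{\le0}$ with an independent copy $\omega'$. Put $\kappa_n^2=\int(\sqrt{g(y\mid X_n)}-\sqrt{g(y\mid X_n')})^2dy$ and
$$\eta(b)=E\min\Big\{1,\Big(\sum_{n>b}\kappa_n^2\Big)^{1/2}\Big\}.$$
Then $\sum_{b\ge0}\sqrt{\eta(b)}<\infty$.

**(B3) Regularity.** One of the following holds, and $\sup_\theta E_\theta|h_0^{*\theta}|^{2q}<\infty$.

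- **(B3-S) Smooth simulator.** The map $\theta\mapsto g_n^\theta$ is $C^1$. We put $h_n^{*\theta}=\nabla_\theta\log g_n^\theta$, differentiating through $X_n^\theta$ with the seeds fixed.
- **(B3-D) Discrete simulator.** The state space is finite. The transition matrix $K_\theta$ is irreducible with a fixed pattern of zeros, and $K_\theta$ and $g_\theta$ are $C^1$ in $\theta$. We put $h_n^{*\theta}=\nabla_\theta\log\{K_\theta(x,x')g_\theta(Y_n\mid x')\}$, evaluated at $(x,x')=(X^\theta_{n-1},X^\theta_n)$.

No algorithm below evaluates $K_\theta$. In the discrete case, (B2) holds if chains driven by common seeds coalesce.

For a smooth example, take a $C^1$ simulator on $\mathbb R^d$ with $\sup|\partial_xF_\theta|<1$, observed linearly in Gaussian noise. Suppose that $|F_\theta(0,\omega)|\le b(\omega)$ and $|\partial_\theta F_\theta(x,\omega)|\le b(\omega)(1+|x|)$, where $b$ has all moments. Then $\eta$ decays geometrically and (B1)–(B3) hold, although the transition kernels may be mutually singular.

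## 3 Particle Filters with Surrogate Gradients

A *surrogate* is an $\mathbb R^p$-valued sequence $h_n^\theta=h_0^\theta\circ\tau^n$, where $h_n^\theta$ is a function of $\omega_{\le n}$ and $Y_{n-l:n}$ for some fixed $l$. It is *centered* if $E_\theta[h_n^\theta\mid\mathcal F_{\le n-1}]=0$. We require the following.

**(B4) Continuous Surrogate.** We have $\sup_\theta E_\theta|h_0^\theta|^{2q}<\infty$, and $h_0^\theta\to h_0^{\theta_0}$ in probability as $\theta\to\theta_0$.

The main example is
$$h_n^\theta=\partial_\theta\log g_\theta(Y_n\mid X_n^\theta)+\dot X_n^{\mathsf T}\,\partial_x\log g_\theta(Y_n\mid X_n^\theta),\tag{1}$$
where $\dot X_n$ is whatever the program reports as the derivative of the state. For a regular measurement family, both partial scores have mean zero given the seeds. Hence (1) is centered for every function $\dot X_n$ of the seeds that makes it integrable. This includes exact AD, backpropagation truncated at a fixed lag, clipped simulator Jacobians, and straight-through derivatives. The forward simulation must be exact.

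**Algorithm 1 (DMOP-$\alpha$ with a surrogate).**

1. Draw $J$ particles from the stationary model, with any history that $h$ requires. Set $A_{0,j}=0$.
2. For $n=1,\dots,N$:
   - Propagate the particles, and compute their measurement densities $g_{n,j}$ and surrogates $h_{n,j}$.
   - Draw multinomial indices $k_j$ with probabilities proportional to $g_{n,\cdot}$, and resample.
   - Set $A_{n,j}=\alpha A_{n-1,k_j}+h_{n,k_j}$ and $\hat u_n=J^{-1}\sum_j(A_{n,j}-\alpha A_{n-1,j})$.
3. Return $\hat U_N(\theta)=\sum_n\hat u_n$.

With exact AD, this is the after-resampling DMOP-$\alpha$ gradient of Tan et al. For any surrogate, define
$$A_n^\theta=\sum_{r=0}^{n-1}\alpha^rh^\theta_{n-r},\qquad u_n^\theta=(E_n^\theta-E_{n-1}^\theta)A_n^\theta,\qquad U_N(\theta)=\sum_{n=1}^Nu_n^\theta .\tag{2}$$
By construction, $U_N(\theta)$ is a martingale under $P_\theta$.

**Theorem 1 (DMOP-$\alpha$ Targets a Martingale).** *Let $h$ be centered and square integrable, and let $0\le\alpha\le1$. For $P_\theta$-almost all data, $\hat U_N(\theta)\to U_N(\theta)$ in probability as $J\to\infty$. Moreover,*
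$$E_\theta\big[U_N(\theta)U_N(\theta)^{\mathsf T}\big]\preceq N\,E_\theta\big[h_0^\theta h_0^{\theta\mathsf T}\big].\tag{3}$$

At the true parameter, the target therefore differs from the score by $O_P(\sqrt N)$, uniformly in $\alpha$. The proof, in Section S1, represents discounting as an average over random times at which the weight derivatives are reset.

## 4 From Surrogate Gradients to Parameter Estimates

We compare $U_N$ with the likelihood through the following auxiliary result. Write
$$H_N=\sum_{n=1}^Nh_n^*,\qquad S_N=E_NH_N,\qquad d_n=S_n-S_{n-1}.$$
Thus $S_N$ is the score, up to a bounded initial term in the discrete case. Put $\Delta\psi=E[\psi\mid\mathcal Y_{\le0}]-E[\psi\mid\mathcal Y_{\le-1}]$ and $T_k=\sum_{r=0}^k\Delta h^*_{-r}$.

**Proposition 1 (Likelihood Expansion).** *Under (B1)–(B3), there is $s\in L^2$ with $\Delta s=s$ such that*
$$\frac1N\sum_{k=0}^{N-1}\|T_k-s\|^2\to0,\qquad\frac1N\sum_{n=1}^N\|d_n-s\circ\tau^n\|^2\to0.\tag{4}$$
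*With $\mathcal I=E[ss^{\mathsf T}]$, uniformly for $t$ in compact sets,*
$$\ell_N(\theta_0+t/\sqrt N)-\ell_N(\theta_0)=t^{\mathsf T}S_N/\sqrt N-\tfrac12t^{\mathsf T}\mathcal It+o_P(1).\tag{5}$$

Theorems 2–5 assume that the Fisher information $\mathcal I$ is nonsingular. For $\alpha<1$, define
$$u=\sum_{r\ge0}\alpha^r\Delta h_{-r},\qquad V=E[uu^{\mathsf T}],\qquad D=E[us^{\mathsf T}],\qquad\mathcal E=\|\mathcal I^{-1/2}(u-s)\|.$$
Here $D$ is the sensitivity matrix and $\mathcal E$ is the relative error of one gradient increment. Neither depends on $N$.

**Algorithm 2 (Refinement of a warm start).** Take a starting value $\theta^{(0)}$, a step matrix $B$ and a scale $\sigma\ge0$. For $m=0,1,\dots$, draw $\zeta_m$ uniformly from the unit ball and set
$$\theta^{(m+1)}=\theta^{(m)}+\frac{B}{2N}\sum_{\pm}\hat U_N\big(\theta^{(m)}\pm\sigma\zeta_m/\sqrt N\big).$$

With $\sigma=0$, this is the gradient stage of the IFAD algorithm of Tan et al., with a fixed preconditioner. Taking $\sigma>0$ is a variant of Le Cam's discretization device, and removes any need for $h$ to be smooth.

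Let $\ell_N^{\max}$ be the maximum of $\ell_N$ over $|\theta-\theta_0|\le R_N/\sqrt N$, where $R_N\to\infty$ sufficiently slowly. If the maximum likelihood estimate is root-$N$ consistent, this is the global maximum with probability tending to one.

**Theorem 2 (Inference from a Surrogate Gradient).** *Assume (B1)–(B4), fix $\alpha\in[0,1)$, and put $G_N=U_N(\theta_0)/\sqrt N$.*

*(a) We have $G_N\Rightarrow\mathcal N(0,V)$ and, for each $t$,*
$$U_N(\theta_0+t/\sqrt N)/\sqrt N=G_N-Dt+o_P(1).\tag{6}$$
*This is uniform on compact sets if (B3-S) holds, $l=0$, and $h^\theta$ is $C^1$ in $\theta$ with $\sup_\theta E_\theta|\nabla h_0^\theta|^{2q}<\infty$. Call this the smooth case.*

*(b) Let $D$ be invertible and $\theta^{(0)}$ be root-$N$ consistent. Suppose that every evaluation in Algorithm 2 has Monte Carlo error $\hat U_N-U_N=o_P(\sqrt N)$. Outside the smooth case, take $\sigma>0$. Then $t_m=\sqrt N(\theta^{(m)}-\theta_0)$ satisfies, for each $m$,*
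$$t_m-D^{-1}G_N=(I_p-BD)^m(t_0-D^{-1}G_N)+o_P(1).\tag{7}$$
*If $I_p-BD$ has spectral radius below one and $m_N\to\infty$ sufficiently slowly, then $\tilde\theta=\theta^{(m_N)}$ satisfies*
$$\sqrt N(\tilde\theta-\theta_0)=D^{-1}G_N+o_P(1)\Rightarrow\mathcal N(0,D^{-1}VD^{-\mathsf T}).\tag{8}$$
*In the smooth case, $U_N$ has a root-$N$ consistent zero with probability tending to one, and every such zero satisfies (8).*

*(c) For any estimate satisfying (8),*
$$\ell_N^{\max}-\ell_N(\tilde\theta)\Rightarrow\tfrac12W^{\mathsf T}\mathcal IW,\qquad W\sim\mathcal N\big(0,\,D^{-1}VD^{-\mathsf T}-\mathcal I^{-1}\big).\tag{9}$$

*(d) If $\mathcal E<1$, then $D$ is invertible, and the spectral radius condition holds for all sufficiently small positive multiples of any symmetric positive definite $B$. The limit in (9) has mean at most $\mathcal E^2/\{2(1-\mathcal E)^2\}$.*

The mean in (9) is half the trace of $\mathcal I$ times the excess asymptotic covariance. A small shortfall is therefore equivalent to near efficiency. By (6), differences of $U_N$ at $p+1$ randomly shifted points, spaced at order $N^{-1/2}$, estimate $D$ consistently. Using the inverse of this estimate for $B$ gives (8) in a single step.

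The proof is in Section S4. It approximates $u_n^\theta$ by one bounded function of a finite window, uniformly near $\theta_0$. The dependence on $\theta$ then lies in the compensator of that function, which (5) determines.

## 5 Application to Differentiable Simulators

**Theorem 3 (A Fixed Discount Suffices).** *Assume (B1), (B2) and (B3-S), and write $\mathcal E_\alpha$ and $D_\alpha$ for the quantities obtained with exact AD, $h=h^*$.*

*(a) We have $\mathcal E_\alpha\to0$ as $\alpha\uparrow1$. Hence, for every $\varepsilon>0$, there is $\alpha_\varepsilon<1$ such that each fixed $\alpha\in[\alpha_\varepsilon,1)$ gives a stable iteration with limiting mean shortfall below $\varepsilon$.*

*(b) The matrix $D_\alpha$ is invertible for all but finitely many $\alpha\in[0,1)$.*

*(c) For any centered surrogate satisfying (B4), $\mathcal E\le\mathcal E_\alpha+\|\mathcal I^{-1/2}(h_0-h_0^*)\|$.*

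By (c), a small error in the simulator derivative costs only its square in the shortfall bound. It is not amplified by $N$ or by $(1-\alpha)^{-1}$.

When $\sigma>0$, Theorem 1 gives the required Monte Carlo accuracy if $J$ grows quickly enough with $N$. Explicit rates follow under the assumptions (A2), (A3), (A5) and (A6) of Tan et al., taken uniformly in the data and in $\theta$ near $\theta_0$. Their Section S7 proves that $|(E_n-E_{n-1})h^*_{n-r}|\le C\varrho^r$ for some $\varrho<1$ and that, given the data,
$$E|\hat U_N-U_N|^2\le\frac{C}{(1-\alpha)^2}\Big\{\frac{N(1+\log J)^2}{J}+\frac{N^2}{J^2}\Big\}.$$
The first bound gives $\mathcal E_\alpha=O(1-\alpha)$. The second is $o(N)$ when $J/\sqrt N\to\infty$. Thus a fixed $\alpha$ near one and $J\gg\sqrt N$ particles give limiting mean shortfall $O((1-\alpha)^2)$. Making their bound on the error relative to the score $o(N)$ instead requires $1-\alpha\ll N^{-1/2}$ and $J\gg N$.

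The threshold $\alpha_\varepsilon$ cannot be universal. It can even depend on how a given statistical model is coded.

**Theorem 4 (Gradient Ascent Can Be Repelled).** *There is a one-parameter Gaussian model with the following property. For each $\alpha\in[0,1)$, it has a simulator satisfying (B1), (B2) and (B3-S) for which exact AD gives $u=-s$. Consequently $1-BD>1$ in (7) for every step size $B>0$.*

*Proof.* Let $\omega_n=(\omega^1_n,\omega_n^2)$ be standard Gaussian. For a constant $c$, rotate the seeds:
$$v_n^1=\omega_n^1\cos c\theta+\omega_n^2\sin c\theta,\qquad v_n^2=-\omega_n^1\sin c\theta+\omega_n^2\cos c\theta.$$
Take $X_n=(v_n,v_{n-1})$ and $Y_n=v_n^1+v_{n-1}^2+\theta v^1_{n-1}+\epsilon_n$, with independent standard Gaussian errors $\epsilon_n$. The law of $Y$ does not depend on $c$. The assumptions hold, with $\eta(b)=0$ for $b\ge1$.

At $\theta_0=0$,
$$h_n^*=\epsilon_n\{c\,\omega_n^2+(1-c)\,\omega^1_{n-1}\}.$$
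The triples $(\omega_n^1,\omega^2_{n-1},\epsilon_n)$ are independent, and each entry has conditional mean $Y_n/3$ given their sum $Y_n$. Therefore $\Delta h_0^*=(1-c)Y_0Y_{-1}/9$, $\Delta h^*_{-1}=cY_0Y_{-1}/9$, and all further terms vanish. By (4), $s=Y_0Y_{-1}/9$, so $\mathcal I=1/9$ and
$$u=\{1-c(1-\alpha)\}\,s.$$
Take $c=2/(1-\alpha)$. ∎

Taking $c=1/(1-\alpha)$ shows that the exceptions in Theorem 3(b) occur.

## 6 Application to Discontinuous Simulators

Under (B3-D), Theorem 2 already covers straight-through derivatives with invertible $D$. Their efficiency depends on the choice of $\dot X_n$. We now give a surrogate whose efficiency can be guaranteed, using the off-parameter weights of Tan et al. without differentiating them.

Fix a lag $k$ and a step $\delta>0$. For coordinate $i$, let $\theta'$ be $\theta$ with $\delta$ added to that coordinate. Restart the simulator from $X^\theta_{n-k}$ with parameter $\theta'$ and the same seeds, obtaining $\tilde X_{n-k+1:n}$. Put
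$$r_j=\frac{g_{\theta'}(Y_j\mid\tilde X_j)}{g_\theta(Y_j\mid X^\theta_j)},\qquad w_n=\prod_{j=n-k+1}^nr_j,\qquad h^\theta_{n,i}=\frac{w_n-1}{\delta},\tag{10}$$
and take $\alpha=0$ in (2).

This surrogate is not centered, which Theorem 2 does not require. Since $r_n$ has mean one given the seeds and earlier observations,
$$u^\theta_{n,i}=\delta^{-1}\big\{E_n^\theta w_n-E^\theta_{n-1}(w_n/r_n)\big\}.$$
We obtain $\hat U_N$ by replacing these expectations with averages over the filtered and predicted particles. This takes $pk$ extra simulator steps per particle and observation.

**Theorem 5 (Near Efficiency without Derivatives or Densities).** *Assume (B1), (B2) and (B3-D). Suppose that $\log g_\theta$ and $\partial_\theta\log g_\theta$ are bounded, and that $F_\theta(x,\omega_0)$ and $X_0^\theta$ are continuous in probability as functions of $\theta$. For every $\varepsilon>0$ there are $k$ and $\delta$, independent of $N$, for which (10) satisfies (B4) and $\mathcal E<\varepsilon$.*

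A finite difference of the log-likelihood with a fixed step generally has bias of order $N$. Here a fixed step affects only efficiency.

## 7 Discussion

The suitability of a particle gradient for estimation is governed by $D$ and $V$, and inconsistency for the score need not cause inconsistency for the parameter. On their cholera example, Tan et al. found that $\alpha=0$ lost about five log-likelihood units relative to $\alpha=0.97$. A loss of moderate size is what (9) describes, although that model is nonstationary and lies outside our assumptions.

The results have three limitations. They are local, and require a root-$N$ consistent warm start. They assume a correct stationary model, since otherwise $U_N$ need not be a martingale under the law of the data. Finally, an explicit particle count is available only under the stronger assumptions used in Section 5.

## Supporting Materials

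We use Kakutani's theorem, Burkholder's inequalities, and the following standard results.

- **Martingale limit theorem.** If $x_n$ are martingale differences and $N^{-1}\sum_{n\le N}\|x_n-x\circ\tau^n\|^2\to0$ for some $x\in L^2$, then $N^{-1/2}\sum_{n\le N}x_n\Rightarrow\mathcal N(0,Exx^{\mathsf T})$. This is Hall and Heyde (1980, Theorem 3.2) combined with the ergodic theorem.
- **Gordin's (1969) decomposition.** Suppose $\psi\in L^2(\mathcal Y_{\le k})$ for some $k$, and $\sum_{j\ge0}\|E[\psi\circ\tau^j\mid\mathcal Y_{\le0}]\|<\infty$. Put $\psi^\sharp=\sum_{j\in\mathbb Z}\Delta(\psi\circ\tau^j)$. Then $\sum_{n\le N}(\psi-\psi^\sharp)\circ\tau^n$ is bounded in $L^2$.
- **Morrey's inequality.** On a ball in $\mathbb R^p$, the $W^{1,q}$ norm controls a Hölder norm. Hence continuous random fields with bounded expected $W^{1,q}$ norms are tight in the uniform topology.

### S1 Proof of Theorem 1 (Martingale Target)

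The weak law for the bootstrap filter holds for integrable path functionals (Douc and Moulines, 2008). Thus $\hat u_n\to E_n^\theta A_n^\theta-\alpha E^\theta_{n-1}A^\theta_{n-1}$, which equals $u_n^\theta$ because $h$ is centered.

Cut $\{1,\dots,N\}$ between each pair of neighbors, independently with probability $1-\alpha$. Times $j\le n$ then lie in the same interval with probability $\alpha^{n-j}$. Also, $(E_n^\theta-E^\theta_{n-1})h_j^\theta=0$ for $j>n$. Hence $U_N(\theta)$ is the average over the cuts of
$$\sum_I\sum_{n\in I}(E_n^\theta-E^\theta_{n-1})\sum_{j\in I}h^\theta_j=\sum_IE^\theta_{\max I}\sum_{j\in I}h_j^\theta,$$
where $I$ runs over the intervals. These summands are orthogonal, and each has second moment at most $|I|E_\theta h_0^\theta h_0^{\theta\mathsf T}$. Jensen's inequality gives (3). ∎

### S2 Forgetting Conditional on the Observations

Let $\tilde P$ be the product of the marginals of $P$ on $\mathcal F_{\le0}$ and $\mathcal F_{\ge1}$. It arises by drawing $Y_n$ from $g(\cdot\mid X_n')$ for $n\ge1$. By (B2), $\sum\kappa_n^2<\infty$ almost surely. Kakutani's theorem, applied given $(\omega,\omega')$, shows that $P$ and $\tilde P$ are equivalent. The Hellinger bound for product measures also gives
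$$|P(A)-\tilde P(A)|\le\eta(b),\qquad A\in\mathcal F_{\le0}\vee\mathcal F_{>b}.\tag{11}$$
In particular, a bounded $\mathcal F_{>b}$-measurable $\psi$ with mean zero satisfies
$$\|E[\psi\mid\mathcal F_{\le0}]\|^2\le2\|\psi\|_\infty^2\eta(b).\tag{12}$$

Identities such as (a) below are due to van Handel (2009) and Tong and van Handel (2014). The equivalence of $P$ and $\tilde P$ permits a short proof, modeled on finite-energy arguments for one-dimensional Gibbs measures.

**Lemma S1.** *(a) Up to null sets, $\bigcap_b(\mathcal Y_{\ge1}\vee\mathcal F_{>b})=\mathcal Y_{\ge1}$ and $\bigcap_b(\mathcal Y_{\le0}\vee\mathcal F_{<-b})=\mathcal Y_{\le0}$.*

*(b) Put $\mathcal G_m=\mathcal F_{\le0}\vee\mathcal Y_{1:m}\vee\mathcal F_{>m}$. There is $\gamma(b)\to0$ such that*
$$E\big|E[f\mid\mathcal G_m]-E_mf\big|\le\gamma(b)$$
*for all $m>2b$ and all $\mathcal F_{b+1:m-b}$-measurable $f$ with $|f|\le1$.*

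*Proof.* We use only stationarity and the equivalence of $P$ and $\tilde P$, so each argument also applies with time reversed.

(a) Define $P^{(n)}$ by keeping the $P$-laws of $(Y,\omega_{\le n})$ and $(Y,\omega_{>n})$, and making the two sets of seeds independent given $Y$. For $n=0$, this conditional independence holds under $\tilde P$. Equivalent measures have equivalent marginal and conditional laws, so $P^{(0)}$ is equivalent to $\tilde P$, and hence to $P$. By stationarity, $P(C_n)\to0$ implies $P^{(n)}(C_n)\to0$.

Let $A$ belong to the first intersection. Choose $A_n\in\mathcal Y_{\mathbb Z}\vee\mathcal F_{\le n}$ with $P(A\triangle A_n)\to0$. Then
$$E\big[P(A_n\mid\mathcal Y_{\mathbb Z})P(A^c\mid\mathcal Y_{\mathbb Z})\big]=P^{(n)}(A_n\setminus A)\to0.$$
Thus $P(A\mid\mathcal Y_{\mathbb Z})\in\{0,1\}$, and $A\in\mathcal Y_{\mathbb Z}$ up to a null set. Since $A\in\mathcal F_{\ge1}$, independence under $\tilde P$ gives $1_A=\tilde P(A\mid\mathcal Y_{\mathbb Z})=\tilde P(A\mid\mathcal Y_{\ge1})$.

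(b) Put $\mathcal D_b=\mathcal Y_{\ge1}\vee\mathcal F_{>b}$ and $\rho=dP/d\tilde P$. Let
$$\rho^b=\tilde E[\rho\mid\mathcal F_{\le0}\vee\mathcal D_b],\qquad\rho_b=\tilde E[\rho\mid\mathcal F_{\le0}\vee\mathcal Y_{1:b}].$$
Fix the past coordinates. By (a) and the two martingale convergence theorems, $\rho^b$ and $\rho_b$ have the same $L^1$ limit. Integrating over the past gives $\tilde E|\rho^b-\rho_b|\to0$.

Let $\mathcal Y_{1:b}\subset\mathcal C\subset\mathcal D_b$, and let $f'$ be $\mathcal F_{\le0}\vee\mathcal C$-measurable with $|f'|\le1$. Then
$$E\big[f'(f-E[f\mid\mathcal C])\big]=\tilde E\big[(\rho^b-\rho_b)f'(f-E[f\mid\mathcal C])\big],$$
because the term containing $\rho_b$ vanishes by independence. Hence adding $\mathcal F_{\le0}$ to $\mathcal C$ changes the conditional expectation of $f$ by at most $2\tilde E|\rho^b-\rho_b|$ in $L^1$. Use this with $\mathcal C=\mathcal Y_{1:m}\vee\mathcal F_{>m}$. Then remove $\mathcal F_{>m}$ by the reversed argument, with $\mathcal C=\mathcal Y_{1:m}$. ∎

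### S3 Proof of Proposition 1 (Likelihood Expansion)

We pass from complete to observed data, as in Le Cam and Yang (1988).

*Step 1: complete data.* Under (B3-S), put $\lambda_n^\theta=g_n^\theta/g_n^{\theta_0}$. Under (B3-D), put
$$\lambda_n^\theta=\frac{K_\theta(X_{n-1},X_n)g_\theta(Y_n\mid X_n)}{K_{\theta_0}(X_{n-1},X_n)g_{\theta_0}(Y_n\mid X_n)}.$$
In both cases $E[\lambda_n^\theta\mid\mathcal F_{\le n-1}]=1$. A positive $C^1$ family of densities with continuous information is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6), and the moment bound gives this continuity. Therefore
$$\big\|\sqrt{\lambda_n^\theta}-1-\tfrac12(\theta-\theta_0)^{\mathsf T}h_n^*\big\|=o(|\theta-\theta_0|).$$
It follows that $h^*$ is centered, and the same argument applies at every $\theta$. Write $\Sigma=Eh_0^*h_0^{*\mathsf T}$.

Put $\theta_N=\theta_0+t/\sqrt N$ and $x_n=(\lambda_n^{\theta_N})^{1/2}-1$. The conditional mean of $x_n$ is minus half that of $x_n^2$. By the ergodic theorem, $\sum x_n^2$ and its compensator both tend to $t^{\mathsf T}\Sigma t/4$, and $\max|x_n|\to0$ in probability. The martingale part of $2\sum x_n$ is $t^{\mathsf T}H_N/\sqrt N+o_P(1)$. Expanding $2\log(1+x_n)$ gives
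$$\log\Lambda_N=t^{\mathsf T}H_N/\sqrt N-\tfrac12t^{\mathsf T}\Sigma t+o_P(1),\qquad\Lambda_N=\prod_{n=1}^N\lambda_n^{\theta_N}.\tag{13}$$
In the discrete case we include in $\Lambda_N$ the ratio of the stationary probabilities of $X_0$, which tends to one. The observed likelihood ratio is then $Z_N(t)=E_N\Lambda_N$.

*Step 2: a long block decouples.* Put $\xi_m=H_m/\sqrt m$. It converges in law to $\mathcal N(0,\Sigma)$ and has covariance $\Sigma$, so $|\xi_m|^2$ is uniformly integrable. We claim that, for bounded Lipschitz $\varphi$ and fixed $b$, $\varphi(\xi_m)$ is within $o(1)$ in $L^1$ of an $\mathcal F_{b+1:m-b}$-measurable variable with the same bound. The $2b$ end terms are negligible, so it suffices to treat $b=0$.

Choose a bounded $\mathcal F_{-k:0}$-measurable $\chi$ with $\|\chi-h_0^*\|\le\varepsilon$. Put $\chi_n=\chi\circ\tau^n$ and $c_n=E[\chi_n\mid\mathcal F_{\le n-1}]$. By orthogonality, $\sum_{n\le m}(\chi_n-c_n)$ is within $\varepsilon\sqrt m$ of $H_m$ in $L^2$.

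Now $c_n$ integrates $\chi_n$ over $\omega_n$ and over $Y_n\sim g(\cdot\mid X_n)$. Define $c_n'$ using $X_n'$ instead. Then $E|c_n-c_n'|\le2\|\chi\|_\infty E\kappa_n$, which is summable. The sum $\sum_{k<n\le m}(\chi_n-c_n')$ depends only on $\mathcal F_{1:m}$ and the independent copy $\omega'$. Substitute it for $H_m$ in $\varphi(\xi_m)$ and average over $\omega'$. Since $\varepsilon$ is arbitrary, the claim follows.

Lemma S1(b), followed by truncation and uniform integrability, now gives
$$E\big|E[\varphi(\xi_m)\mid\mathcal G_m]-E_m\varphi(\xi_m)\big|\to0,\qquad\big\|E[\xi_m\mid\mathcal G_m]-E_m\xi_m\big\|\to0.\tag{14}$$
The same holds for any $\sigma$-fields between $\mathcal Y_{1:m}$ and $\mathcal G_m$.

*Step 3: construction of $s$.* Work with one coordinate. Let $\Psi$ consist of the bounded, mean-zero functions of finitely many $Y_n$, $n\ge0$, and write $\psi_n=\psi\circ\tau^n$. By (12), Gordin's decomposition applies to $\psi\in\Psi$, and $\dot\psi=\sum_{n\in\mathbb Z}E[\psi h_n^*]$ converges absolutely.

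The martingale $\bar S_N=E[H_N\mid\mathcal Y_{\le N}]$ has increments $T_{n-1}\circ\tau^n$. Thus
$$\frac1N\sum_{k<N}E[T_k\psi^\sharp]=\frac1NE\Big[H_N\sum_{n\le N}\psi^\sharp\circ\tau^n\Big]\to\dot\psi,$$
and $|\dot\psi|\le\|h_0^*\|\|\psi^\sharp\|$. The Riesz theorem gives $s$ in the closure of $\{\psi^\sharp:\psi\in\Psi\}$ with $E[s\psi^\sharp]=\dot\psi$. The averages of the $T_k$ are bounded in $L^2$, so $N^{-1}\sum_{k<N}E[T_ks]\to\|s\|^2$. Using (14) to replace $\bar S_N$ by $S_N$, we obtain
$$\frac1N\sum_{k<N}\|T_k-s\|^2=\frac{\|S_N\|^2}N-\|s\|^2+o(1).\tag{15}$$

To bound the right side, put $\mu=S_m/\sqrt m$, let $f$ be $\mu$ clipped to $[-c,c]$, and take $\psi=(f-Ef)/\sqrt m$. By (12), $\dot\psi=E[f\mu]+O(c/\sqrt m)$. Split $\sum\psi_n$ into residue classes modulo $m+b$. Within a class, the windows are separated by at least $b$ observations. Then (11) and Minkowski's inequality give
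$$\|\psi^\sharp\|^2\le(1+b/m)\Big\{Ef^2+4c^2\sum_{j\ge b}\eta(j)\Big\}.$$
Consequently, as $m\to\infty$,
$$\|s\|^2\ge2\dot\psi-\|\psi^\sharp\|^2\ge E\mu^2-E(\mu-f)^2-4c^2\sum_{j\ge b}\eta(j)-o(1).$$
Let $m$, $b$ and $c$ tend to infinity in that order. Uniform integrability gives $\limsup\|S_m\|^2/m\le\|s\|^2$. With (15), this proves the first part of (4).

It follows that $\limsup N^{-1/2}\|S_N-\sum_{j\le N}\psi_j\|\le\|s-\psi^\sharp\|$ for each $\psi\in\Psi$. Apply the mutually orthogonal projections $E_n-E_{n-1}$ to this difference. The variable
$$(E_n-E_{n-1})\sum_{j\le N}\psi_j-\psi^\sharp\circ\tau^n$$
is bounded in $L^2$ and tends to zero as $\min(n,N-n)\to\infty$. This follows termwise from martingale convergence, with (12) as a summable bound. Hence $\limsup N^{-1}\sum\|d_n-s\circ\tau^n\|^2\le4\|s-\psi^\sharp\|^2$, which proves the second part of (4).

*Step 4: a conditional central limit theorem.* Fix $k$ and take $k$ consecutive blocks $I_j$ of length $m=\lfloor N/k\rfloor$. Let $\xi^j=m^{-1/2}\sum_{n\in I_j}h_n^*$, with conditional mean $\mu_j$ and covariance $C_j$ given $\mathcal Y_{I_j}$. By (14),
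$$(H_N-S_N)/\sqrt N=k^{-1/2}\sum_j(\xi^j-\mu_j)+o_P(1).$$
By Step 2, each $\exp(iv^{\mathsf T}\xi^j/\sqrt k)$ can be replaced by an $\mathcal F_{I_j}$-measurable variable. Conditioning on $\mathcal Y_{I_j}\vee\mathcal F_{I_j^c}$ for each $j$ in turn, and using (14), gives
$$E_Ne^{iv^{\mathsf T}(H_N-S_N)/\sqrt N}=\prod_jE\big[e^{iv^{\mathsf T}(\xi^j-\mu_j)/\sqrt k}\mid\mathcal Y_{I_j}\big]+o_P(1).$$

By Taylor expansion and uniform integrability, factor $j$ differs from $\exp(-v^{\mathsf T}C_jv/2k)$ by $o(1/k)$ in $L^1$, uniformly in $m$. The $C_j$ are uniformly integrable, their mean tends to $\Sigma-\mathcal I$, and nonadjacent ones are asymptotically independent by (11). Truncation and Chebyshev's inequality give $k^{-1}\sum_jC_j\to\Sigma-\mathcal I$ as $m\to\infty$ and then $k\to\infty$. Hence the law of $(H_N-S_N)/\sqrt N$ given $\mathcal Y_{1:N}$ converges weakly, in probability, to $\mathcal N(0,\Sigma-\mathcal I)$.

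Apply this to truncations of the exponential in (13). It gives $Z_N(t)\ge\tilde Z_N-o_P(1)$, where
$$\tilde Z_N=\exp\big(t^{\mathsf T}S_N/\sqrt N-\tfrac12t^{\mathsf T}\mathcal It\big).$$
By (4), $\tilde Z_N$ converges in law to a variable with mean one. Since $EZ_N(t)=1$, Fatou's lemma gives $E\min\{Z_N(t),\tilde Z_N\}\to1$. Therefore $Z_N(t)-\tilde Z_N\to0$ in probability. This is (5) for fixed $t$.

*Step 5: uniformity.* We use the method of Ibragimov and Has'minskii (1981), first justifying differentiation under (B3-S). Put $f=\prod_{j=1}^ng_j^\theta$. Let $A^\theta$ be a function of $(\omega,Y_{1:n})$ that is $C^1$ in $\theta$, such that $A^\theta$ and $\nabla A^\theta$ have bounded moments of order $2q$ under $P_\theta$.

Morrey's inequality applied to $f^{1/q}(1,A^\theta)$ shows that $\sup_\theta f(1+|A^\theta|^q)$ is integrable over $(\omega,y_{1:n})$. Partial integrals of $f$ and $fA^\theta$ are therefore continuous in $\theta$ for almost all data. By Fubini's theorem, their weak derivatives may be taken under the integral.

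In particular, $\nabla\ell_N(\theta)=E_N^\theta H_N^\theta$. Under (B3-D) this holds with an additional bounded term, since the likelihood is a finite sum. Burkholder's inequality gives
$$E|\nabla_tZ_N^{1/q}|^q=q^{-q}E_{\theta_N}\big|\nabla\ell_N(\theta_N)/\sqrt N\big|^q\le C.$$
Thus $Z_N^{1/q}$ is tight in the uniform topology on each ball, and (5) holds uniformly. ∎

### S4 Proof of Theorem 2 (Inference from a Surrogate Gradient)

*Step 1: a common finite-window approximation.* We show that, for each $\varepsilon>0$, there are $k$, a bounded $\mathcal Y_{-k:0}$-measurable $\psi$, and a neighborhood of $\theta_0$ on which
$$\|u-\psi\|\le\varepsilon,\qquad\sup_{n>k}\|u_n^\theta-\psi\circ\tau^n\|_{L^2(P_\theta)}\le\varepsilon.\tag{16}$$

Shift time $n$ to zero. By (B4), we may replace the discounted sum by $f^\theta=\sum_{r\le R}\alpha^rh^\theta_{-r}$, with uniformly small error for large $R$. Take $k\ge R+l$ and $j\in\{-1,0\}$. For $k<n\le\infty$,
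$$\mathcal Y_{-k:j}\subset\mathcal Y_{1-n:j}\subset\mathcal Y_{-k:j}\vee\mathcal F_{<-k}.$$
Given $\omega_{<-k}$, the observations before time $-k$ are independent of all other variables. Hence the error from conditioning $f^\theta$ on $\mathcal Y_{-k:j}$ in place of $\mathcal Y_{1-n:j}$ is at most
$$\big\|E_\theta[f^\theta\mid\mathcal Y_{-k:j},\omega_{<-k}]-E_\theta[f^\theta\mid\mathcal Y_{-k:j}]\big\|_{L^2(P_\theta)}.\tag{17}$$
At $\theta_0$, this tends to zero as $k\to\infty$ by Lemma S1(a). Fix a large $k$.

By (B1) and Scheffé's lemma, the density of $P_\theta$ relative to $P$ on $\sigma(\omega)\vee\mathcal Y_{-k:0}$ tends to one in $L^1$. By (B4), its product with $f^\theta$ tends to $f^{\theta_0}$ in $L^1$. Bayes' formula then shows that both conditional expectations in (17) converge in probability as $\theta\to\theta_0$. Their moments of order $2q$ under $P_\theta$ are bounded, so (17) is continuous at $\theta_0$.

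Take $\psi$ to be $E[f^{\theta_0}\mid\mathcal Y_{-k:0}]-E[f^{\theta_0}\mid\mathcal Y_{-k:-1}]$, clipped at a high level. The same continuity argument applies to its distance from the corresponding difference at $\theta$. This proves (16).

In particular, $\|u_n^{\theta_0}-u\circ\tau^n\|\to0$. With (4), the martingale limit theorem shows that $(G_N,S_N/\sqrt N)$ is asymptotically Gaussian with the covariance of $(u,s)$.

*Step 2: the predictive densities.* Fix $t$, and write $Q$ for the law of the data under $\theta_N$. By (5), $Q$ and the law under $P$ are mutually contiguous. Factor $Z_N(t)=\prod_{n\le N}L_n$ into predictive likelihood ratios, and put
$$x_n=\frac{t^{\mathsf T}d_n}{2\sqrt N},\qquad v_n=E_{n-1}x_n^2,\qquad z_n=\frac{|1+x_n|}{\sqrt{1+v_n}}.$$
Thus $E_{n-1}z_n^2=1$. By (4), martingale convergence and the ergodic theorem, both $\sum x_n^2$ and $\sum v_n$ tend to $t^{\mathsf T}\mathcal It/4$, and their largest terms tend to zero in probability. Expanding logarithms and using (5) gives $\prod(z_n/\sqrt{L_n})\to1$, in probability under either law.

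Let $a_n=E_{n-1}[z_n\sqrt{L_n}]\in(0,1]$. Under $Q$, the product $\prod z_n/(a_n\sqrt{L_n})$ has mean one. Therefore
$$E_Q\Big[\prod\frac{z_n}{\sqrt{L_n}}\Big(\frac1{\prod a_n}-1\Big)\Big]=1-E_Q\prod\frac{z_n}{\sqrt{L_n}}\to0,$$
since the left side is nonnegative and Fatou's lemma applies on the right. Hence $\prod a_n\to1$, and
$$\sum_{n\le N}E_{n-1}(\sqrt{L_n}-z_n)^2=2\sum_{n\le N}(1-a_n)=o_P(1).\tag{18}$$

*Step 3: linearization.* Take $\psi$ from (16), write $\psi_n=\psi\circ\tau^n$, and let sums run over $k<n\le N$. By (18) and the Cauchy–Schwarz inequality,
$$\sum|E_{n-1}[\psi_n(L_n-z_n^2)]|=o_P(\sqrt N).$$
Direct expansion gives $E_{n-1}|z_n^2-1-2x_n|\le3v_n$. Consequently,
$$\frac1{\sqrt N}\sum\big(E_{n-1}^{\theta_N}\psi_n-E_{n-1}\psi_n\big)=\frac1N\sum E_{n-1}[\psi_nd_n^{\mathsf T}]\,t+o_P(1)=E[\psi s^{\mathsf T}]\,t+o_P(1).\tag{19}$$
The last equality again uses (4), martingale convergence and the ergodic theorem.

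For $\theta\in\{\theta_0,\theta_N\}$, the difference
$$U_N(\theta)-\sum(\psi_n-E^\theta_{n-1}\psi_n)$$
is a sum of $P_\theta$-martingale differences. By (16), its $L^2(P_\theta)$ norm is at most $\varepsilon\sqrt N+O(1)$. For $\theta_N$, transfer the resulting probability bound to $P$ using $P(A)\le P(Z_N(t)<c)+Q(A)/c$. Subtract the two approximations, apply (19), and let $\varepsilon\to0$. Since $|E[\psi s^{\mathsf T}]-D|\le\varepsilon\|s\|$, this proves (6).

*Step 4: the smooth case.* In this step, all quantities and expectations are taken at a general $\theta$. Put $\Xi_n=\nabla A_n+A_nH_n^{\mathsf T}$. Step 5 of Section S3 justifies the identity $\nabla E_jA_n=E_j\Xi_n-(E_jA_n)S_j^{\mathsf T}$ for $j\in\{n-1,n\}$. Hence
$$\nabla u_n=(E_n-E_{n-1})\Xi_n-u_nS_{n-1}^{\mathsf T}-(E_{n-1}A_n)d_n^{\mathsf T}-u_nd_n^{\mathsf T}.$$

The first three terms are martingale differences with $L^q$ norms $O(\sqrt n)$, so their sum over $n$ has norm $O(N)$. The sum of the last term is bounded by $(\sum|u_n|^2)^{1/2}(\sum|d_n|^2)^{1/2}$. By Burkholder's inequality, this also has $L^q$ norm $O(N)$. Finally, $U_N$ and $S_N$ have $L^{2q}$ norms $O(\sqrt N)$.

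It follows that the field $Z_N(t)^{1/q}U_N(\theta_0+t/\sqrt N)/\sqrt N$ and its gradient in $t$ have bounded $q$th moments under $P$. The field is therefore tight on compact sets. By (5), the same holds after division by $Z_N^{1/q}$, so (6) is uniform. This completes (a).

*Step 5: the iteration.* Let $e_N(t)$ be the remainder in (6). By bounded convergence, $\int_{|t|\le R}\min\{1,|e_N(t)|\}\,dt\to0$ in probability for each $R$. If $\sigma>0$, the points $t_m\pm\sigma\zeta_m$ have bounded densities given the data and $t_m$. Thus $t_m=O_P(1)$ implies $e_N(t_m\pm\sigma\zeta_m)=o_P(1)$. In the smooth case, this follows from uniformity.

The two perturbations cancel in the linear term, leaving
$$t_{m+1}=t_m+B(G_N-Dt_m)+o_P(1).$$
Induction gives (7), and a diagonal argument gives (8).

In the smooth case, $t\mapsto D^{-1}\{G_N+e_N(t)\}$ is continuous and, with probability tending to one, maps the closed unit ball about $D^{-1}G_N$ into itself. Brouwer's theorem supplies a zero of $U_N$. Uniformity in (6) gives (8) for every root-$N$ consistent zero. This proves (b).

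*Step 6: the shortfall.* Completing the square in (5) gives
$$\ell_N^{\max}-\ell_N(\tilde\theta)=\tfrac12W_N^{\mathsf T}\mathcal IW_N+o_P(1),\qquad W_N=D^{-1}G_N-\mathcal I^{-1}S_N/\sqrt N.$$
By Step 1, $W_N$ is asymptotically Gaussian with the covariance of $D^{-1}u-\mathcal I^{-1}s$. This is $D^{-1}VD^{-\mathsf T}-\mathcal I^{-1}$, proving (c).

For (d), put $\bar D=\mathcal I^{-1/2}D\mathcal I^{-1/2}$. The Cauchy–Schwarz inequality gives $\|\bar D-I_p\|_{\rm op}\le\mathcal E$. Hence $D+D^{\mathsf T}$ is positive definite and $\|\bar D^{-1}\|_{\rm op}\le(1-\mathcal E)^{-1}$. The matrix $BD$ is similar to $B^{1/2}DB^{1/2}$, so its eigenvalues have positive real parts. This gives stability for small steps.

Finally, $u^\perp=u-D\mathcal I^{-1}s$ is the least squares residual of $u-s$ on $s$. Therefore $\|\mathcal I^{-1/2}u^\perp\|\le\mathcal E$, and
$$E[W^{\mathsf T}\mathcal IW]=\|\bar D^{-1}\mathcal I^{-1/2}u^\perp\|^2\le\mathcal E^2/(1-\mathcal E)^2.\qquad∎$$

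### S5 Proofs of Theorems 3 and 5 (Efficiency)

*Proof of Theorem 3.* For $h=h^*$, summation by parts gives $u=(1-\alpha)\sum_k\alpha^kT_k$. Thus
$$\|u-s\|^2\le(1-\alpha)\sum_{k\ge0}\alpha^k\|T_k-s\|^2.$$
The right side tends to zero by (4), because Cesàro convergence implies Abel convergence. With Theorem 2(d), this proves (a).

The series $D_\alpha=\sum_r\alpha^rE[(\Delta h^*_{-r})s^{\mathsf T}]$ has bounded coefficients, so it is analytic for $|\alpha|<1$. By (a), $\det D_\alpha\to\det\mathcal I\ne0$ as $\alpha\uparrow1$. Its zeros therefore have no accumulation point in $[0,1]$, proving (b).

For (c), apply (3) to the centered surrogate $\mathcal I^{-1/2}(h-h^*)$. Take traces, divide by $N$, and use the convergence of the increments established after (16). The triangle inequality finishes the proof. ∎

*Proof of Theorem 5.* The surrogate (10) is bounded and continuous in probability, so (B4) holds on a neighborhood of $\theta_0$.

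Take $\theta=\theta_0$ and $n=0$. Weighting $P$ by $w_0$ makes the last $k$ observations come from the restarted path. Weighting $P$ by $\prod_{j=1-k}^0\lambda_j^{\theta'}$ changes the last $k$ transitions and measurements of the original path to parameter $\theta'$. In both cases, $Y_{\le0}$ has the law of the model whose parameter switches to $\theta'$ after time $-k$. The two weights therefore have the same conditional expectation given $\mathcal Y_{\le0}$. Coordinate $i$ of $u$ is consequently
$$\Delta\Big\{\delta^{-1}\Big(\prod_{j=1-k}^0\lambda_j^{\theta'}-1\Big)\Big\}.$$
By bounded convergence, $u\to T_{k-1}$ in $L^2$ as $\delta\to0$. By (4), $\inf_k\|T_k-s\|=0$. Choose $k$ first and then $\delta$. ∎
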